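# A short proof that a sequence of points can be moved optimally onto a curve of segments and arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ points are to be moved, in a prescribed order, onto a plane curve made of $m$ straight line segments and circular arcs, so that the list of the lengths of the moves, largest first, is lexicographically least. Powell gave a method for the global solution of this problem that relies on bisection and recursive splitting. We prove that a solution always lies on an explicit grid of $\mathcal{O}(mn^2)$ parameter values. A single recurrence then finds it, in $\mathcal{O}(mn^4)$ operations of exact real arithmetic. The proof needs no tolerance, perturbation or assumption of general position. The recurrence is not Powell's algorithm, and the bound is much larger than the work that he observed in practice. Therefore we also give short proofs of the lemmas that justify his splittings.

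## 1. Introduction

When two images are to be aligned, a feature that appears in both may be available as a sequence of points in one image and as a curve in the other. One then has to assign a position on the curve to each point, keeping the points in order and moving them as little as possible. This application led Powell (1998) to the following problem.

The data are points $\underline{x}_1,\ldots,\underline{x}_n$ of $\mathcal{R}^2$ and a continuous curve $\mathcal{S}=\{\underline{s}(t):0\le t\le T\}$ that has $m$ pieces. Each piece is a straight line segment or a circular arc of at most one turn, and is traversed without pause or reversal. The curve may cross or retrace itself, it may have corners, and data points may coincide. We write $d_i(t)=\|\underline{x}_i-\underline{s}(t)\|_2$, and we call $\underline{t}\in\mathcal{R}^n$ *feasible* if

$$0\le t_1\le t_2\le\cdots\le t_n\le T. \tag{1.1}$$

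A feasible vector is *optimal* if its distances $d_1(t_1),\ldots,d_n(t_n)$, sorted into decreasing order, form the lexicographically least list that any feasible vector provides. In particular, an optimal vector minimizes the largest distance.

The main result of Powell (1998) is that this problem can be solved globally, although it may have many local minima. His method brackets the largest distance by bisection, splits the problem in three different ways, and keeps track of the subproblems that arise. If a bisection runs to its tolerance, then a parameter is fixed by a rule that is proved to be optimal for a perturbed problem. He points out that this rule can fail for the original problem when there are ties.

We prove the result for all data, ties included, by a different method. The curve is cut into cells on which the functions $d_i$ are monotone and do not cross. Any group of equal parameters inside a cell can then slide, in one direction or the other, without making the list worse. Hence only the ends of the cells need be considered, and dynamic programming finishes the calculation in $\mathcal{O}(mn^4)$ exact operations. The gain is in simplicity and exactness rather than speed. Powell reports work that is usually about proportional to $n$, and sometimes to $n^2$. Those are experimental findings, and we do not prove them.

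The ingredients have precedents. Our grid comes from the constructions that give the critical values of the Fréchet distance in Alt and Godau (1995). Moving a block of equal values is a familiar device in isotonic regression (Barlow, Bartholomew, Bremner and Brunk, 1972), and so is dynamic programming (Rote, 2019). The treatment of a lexicographic bottleneck objective as a sum is taken from Burkard and Rendl (1991) and from Della Croce, Paschos and Tsoukias (1999).

Several related problems have also been studied. Stout (2012) treats lexicographic isotonic regression of real data, and Bach (2017) solves nonconvex isotonic problems approximately by discretization. Buchin, Buchin, Meulemans and Speckmann (2012) refine Fréchet matchings by a local criterion. Lexicographic criteria are applied to polygonal curves in general position by Rote (2014), and to embedded graphs with distinct critical distances by Buchin and Thiel (2026). I know of no later treatment of Powell's own problem. No result from any of these papers is assumed below.

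Section 2 reduces the problem to the grid, and Section 3 gives the recurrence, which completes the proof. Section 4 is not needed for that proof. It derives Powell's six numbered results briefly, and it gives a condition under which our work is linear in $m+n$. Section 5 presents an example with a tie.

## 2. Some properties of the distances

It is convenient to represent a list of numbers $a_1,\ldots,a_k$ by the function $z^{a_1}+\cdots+z^{a_k}$ of a variable $z$. For two such sums we write $P\preceq Q$ if $P(z)\le Q(z)$ for all sufficiently large $z$. When common terms have been cancelled, the largest remaining exponent decides the comparison. For lists of equal length, this exponent occurs at the first place where the sorted lists differ, so $\preceq$ is the lexicographic order. Thus our problem is to minimize

$$F(\underline{t})=\sum_{i=1}^n z^{d_i(t_i)} \tag{2.1}$$

with respect to $\preceq$, subject to (1.1). The advantage of this notation is that inequalities can be added. No numerical value is ever given to $z$.

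Next we construct the grid. For each piece of $\mathcal{S}$, draw the following lines.

* Draw the normal from each $\underline{x}_i$. For a segment, this is the perpendicular line through $\underline{x}_i$. For an arc, it is the line through $\underline{x}_i$ and the centre, and it is omitted if $\underline{x}_i$ is the centre.
* Draw the perpendicular bisector of each pair of distinct data points, unless it contains the piece.

Let $\mathcal{C}=\{c_1<c_2<\cdots<c_N\}$ consist of the parameters of the ends of the pieces, and the parameters at which a piece meets one of its own lines. A piece has at most $n(n+1)/2$ lines, each of which meets its interior at most twice, so

$$N\le mn(n+1)+m+1. \tag{2.2}$$

We call the intervals $[c_k,c_{k+1}]$ *cells*. They have the following property.

**Lemma 1** For any set $B$ of indices, the sum $G(u)=\sum_{i\in B}z^{d_i(u)}$ is a monotone function of $u$ on each cell, with respect to $\preceq$.

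**Proof** The distance from a point to a line or circle is strictly monotone along any part that does not cross the normal from that point, except that the distance from the centre of a circle is constant. Hence each $d_i$ is constant or strictly monotone on the cell. Constant terms do not affect comparisons, so we delete them from $G$, and we may assume that some term remains.

Because of the bisectors, each difference $d_i-d_j$ is either identically zero on the cell or has no zero in its interior. Therefore one of the remaining functions, $d_r$ say, is greatest throughout the cell. If $u$ and $v$ are in the cell and $d_r(u)<d_r(v)$, then the exponent $d_r(v)$ of $G(v)$ exceeds every exponent of $G(u)$, which gives $G(u)\preceq G(v)$. Thus $G$ is monotone in the same direction as $d_r$. □

The lemma allows all the parameters to be pushed onto the grid.

**Lemma 2** For every feasible $\underline{t}$, there is a feasible $\underline{t}'\in\mathcal{C}^n$ such that $F(\underline{t}')\preceq F(\underline{t})$.

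**Proof** Suppose that a component of $\underline{t}$ has a value $u\notin\mathcal{C}$, and put $B=\{i:t_i=u\}$. Let $a<u$ and $b>u$ be the neighbours of $u$ in the set $\mathcal{C}\cup\{t_1,\ldots,t_n\}$. The interval $[a,b]$ lies in one cell, so Lemma 1 gives $G(a)\preceq G(u)$ or $G(b)\preceq G(u)$. Accordingly, move all the components $t_i$, $i\in B$, to $a$ or to $b$.

This move passes no other component, so it preserves (1.1). It does not increase $F$, and it reduces by one the number of distinct values of the components that are outside $\mathcal{C}$. At most $n$ such moves provide $\underline{t}'$. □

## 3. The algorithm and its cost

It remains to find the best feasible vector on the grid. Set $V(0,k)=0$ for $0\le k\le N$, and $V(i,0)=+\infty$ for $1\le i\le n$. The algorithm calculates

$$V(i,k)=\min\left[\,V(i,k-1),\;\; V(i-1,k)+z^{d_i(c_k)}\,\right],\qquad 1\le i\le n,\quad 1\le k\le N, \tag{3.1}$$

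the minimum being taken with respect to $\preceq$. Then it retraces its choices, starting at $(i,k)=(n,N)$. If the first alternative of (3.1) was chosen, it reduces $k$ by one. Otherwise it sets $t_i=c_k$ and reduces $i$ by one. It stops when $i=0$.

In the count of work, an *operation* is an arithmetic operation, a square root, a comparison, or a conversion between a point of a given piece and its parameter. All operations are assumed to be exact.

**Theorem 3** For any $n$ points, and any curve of $m$ segments and arcs as described in Section 1, an optimal vector exists, and the algorithm calculates one in $\mathcal{O}(mn^4)$ operations.

**Proof** We claim that $V(i,k)$ is the least value of $\sum_{\ell=1}^i z^{d_\ell(t_\ell)}$ over all choices $t_1\le\cdots\le t_i$ from $\{c_1,\ldots,c_k\}$. The initial values agree with this claim. For $i,k\ge1$, either $t_i<c_k$, and then all $i$ parameters come from $\{c_1,\ldots,c_{k-1}\}$, or $t_i=c_k$, and then the first $i-1$ parameters are an arbitrary ordered choice from $\{c_1,\ldots,c_k\}$. Adding a fixed term preserves $\preceq$, so, by induction on $i+k$, the least values in these two cases are the two alternatives of (3.1). This proves the claim.

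Hence the retracing gives a vector that minimizes $F$ over the feasible vectors of $\mathcal{C}^n$. By Lemma 2, it minimizes $F$ over all feasible vectors.

Each point of the grid is found by intersecting a line with a line or a circle, and sorting the points of one piece takes $\mathcal{O}(n^2\log(n+1))$ operations. Each $V(i,k)$ is stored as the sorted list of its $i$ exponents. Therefore a step of (3.1) is one insertion and one comparison of lists, which take $\mathcal{O}(n)$ operations. There are $nN$ steps, so the bound follows from (2.2). □

The same proof applies in any fixed higher dimension. The bisectors become hyperplanes, and the normals are drawn from the orthogonal projections of the data points onto a plane that contains the piece.

## 4. Some remarks on splitting

The speed of Powell's method comes from dividing the problem into smaller ones. We now give short proofs of his Lemma 1, Corollary 2 and Lemmas 3–6, which we call P1–P6. The statements and constructions are his, except that Lemma 4 below merges three of them. His subproblems have the same form as the whole problem, so it is enough to consider the whole problem.

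Let $h^*$ be the least possible value of the largest distance. For $h\ge0$, put $\alpha_0(h)=0$, and let $\alpha_i(h)$ be the least $t\in[\alpha_{i-1}(h),T]$ such that $d_i(t)\le h$, or $+\infty$ if there is none. For any feasible $\underline{t}$ and any $j$, we have

$$d_i(t_i)\le h\ \text{ for all } i\le j\quad\Longrightarrow\quad \alpha_i(h)\le t_i\ \text{ for all } i\le j. \tag{4.1}$$

Indeed, by induction, $t_i$ is one of the candidates in the definition of $\alpha_i(h)$. Conversely, if $\alpha_n(h)$ is finite, then the numbers $\alpha_i(h)$ form a feasible vector whose distances are at most $h$. Thus $\alpha_n(h)$ is finite if and only if $h\ge h^*$, and then each $\alpha_i(h)$ is a lower bound on the $i$-th component of every optimal vector. Reversing the curve and the data gives corresponding upper bounds $\beta_i(h)$. These are P1 and P2.

For $0\le h\le h^*$, Powell's *$h$-problem* disregards the sizes of distances that are at most $h$. In our notation, it is the minimization of

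$$F_h(\underline{t})=\sum_{i=1}^n z^{\max[h,\,d_i(t_i)]} \tag{4.2}$$

subject to (1.1). Raising all smaller entries to $h$ preserves the weak lexicographic order of two sorted lists, because their first disagreement either survives, or both lists become equal to $h$ from that place onwards. In particular, every optimal vector solves the $h$-problem.

Now let $\alpha_i\le t_i^*\le\beta_i$, $i=1,\ldots,n$, be any bounds that hold for all optimal vectors $\underline{t}^*$, and put $\alpha_{n+1}=T$. One lemma covers all three kinds of splitting.

**Lemma 4** Let $\underline{\tau}$ be feasible. Suppose that the indices are partitioned into groups $\{p,\ldots,q\}$, each of which has one of the following properties.

(a) The inequalities $d_i(\tau_i)\le h$ hold for $p\le i\le q$.

(b) The parameters $\tau_p,\ldots,\tau_q$ are optimal for moving $\underline{x}_p,\ldots,\underline{x}_q$ onto a part of $\mathcal{S}$ whose parameter interval contains $[\alpha_p,\beta_q]$.

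Then $\underline{\tau}$ solves the $h$-problem.

**Proof** Let $\underline{t}^*$ be optimal. Each group contributes no more to $F_h(\underline{\tau})$ than to $F_h(\underline{t}^*)$. In case (a) the reason is that every term has the least possible value $z^h$. In case (b) it is that $t_p^*,\ldots,t_q^*$ are feasible for the problem of the group, and raising entries to $h$ preserves the order. Addition gives $F_h(\underline{\tau})\preceq F_h(\underline{t}^*)$. □

Powell's splittings are the following three cases. In each of them the stated inequalities make $\underline{\tau}$ feasible.

* **P3.** If $\beta_j\le\alpha_{j+1}$, take $h=0$ and two groups of type (b), placing the first $j$ parameters in $[0,\beta_j]$ and the others in $[\alpha_{j+1},T]$.
* **P4.** If $h<h^*$ and $\alpha_j(h)\le\alpha_{j+1}$, take $\tau_i=\alpha_i(h)$, $i\le j$, as a group of type (a). The other parameters form a group of type (b) in $[\alpha_{j+1},T]$.
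* **P6.** If $h<h^*$, and if there are values $\beta_j\le\tau_{j+1}\le\cdots\le\tau_{k+1}\le\alpha_{k+2}$ whose distances are at most $h$, take them as a group of type (a). The earlier parameters form a group of type (b) in $[0,\beta_j]$, and any later ones form such a group in $[\alpha_{k+2},T]$. Powell obtains the middle values by running the rule for $\alpha_i(h)$ from the starting point $\beta_j$.

P4 also asserts that $\alpha_i(h)\le t_i^*$ for $i\le j$. To see this, note that the first $j$ components of an optimal $\underline{t}^*$ can be replaced by the numbers $\alpha_i(h)$ without loss of feasibility. The replacement would strictly reduce $F$ if one of the first $j$ distances of $\underline{t}^*$ exceeded $h$. Hence none does, and (4.1) applies.

The remaining result, P5, concerns the rule that Powell uses when bisection stops.

**Lemma 5** Let $0\le h_2<h^*\le h_1$, and suppose that $\alpha_i(h_2)>\alpha_{i+1}(h_1)$ for $1\le i<n$. Perturb the problem by adding $h_1-h_2$ to $d_i(t_i)$ whenever $t_i>\alpha_i(h_1)$. Then every feasible $\underline{t}$ that minimizes the largest perturbed distance has $t_1=\alpha_1(h_1)$.

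**Proof** The choice $t_i=\alpha_i(h_1)$, $i=1,\ldots,n$, shows that the minimum is at most $h_1$. Hence a minimizer satisfies $t_1\ge\alpha_1(h_1)$, and it satisfies $d_i(t_i)\le h_2$ whenever $t_i>\alpha_i(h_1)$.

Suppose that $t_1>\alpha_1(h_1)$, so that $d_1(t_1)\le h_2$. If the first $i<n$ distances are at most $h_2$, then (4.1) gives

$$t_{i+1}\ge t_i\ge\alpha_i(h_2)>\alpha_{i+1}(h_1),$$

so the next distance is at most $h_2$ too. By induction all the distances are at most $h_2$, which contradicts $h_2<h^*$. □

Splitting can also be applied before the recurrence (3.1). It gives linear work in the following favourable case.

**Corollary 6** Let a number $h\ge h^*$ be given. Suppose that the indices $j$ with $\beta_j(h)\le\alpha_{j+1}(h)$ cut the data into groups of at most $w$ points. Then an optimal vector can be calculated in $\mathcal{O}((m+n)w^4)$ operations.

**Proof** The bounds are found by two sweeps along $\mathcal{S}$. Each step of a sweep either fixes a bound or passes to the next piece, so they take $\mathcal{O}(m+n)$ operations. Apply Theorem 3 to each group $\{p,\ldots,q\}$ on the interval $[\alpha_p(h),\beta_q(h)]$, an interval of length zero being trivial. These intervals are in order and have disjoint interiors, so they contain at most $m+n$ pieces altogether, which gives the bound on the work. The combined vector is feasible, and Lemma 4, applied to the $0$-problem, shows that it is optimal. □

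## 5. A numerical example

A small example, which can be checked by hand, shows how the recurrence treats a tie. Let $\underline{s}(t)=(\cos t,\sin t)$, $0\le t\le2\pi$, and let the data be $\underline{x}_1=\underline{s}(5\pi/3)$ and $\underline{x}_2=(2,0)$. The normal from $\underline{x}_1$ gives the parameters $2\pi/3$ and $5\pi/3$. The normal from $\underline{x}_2$ gives $0$, $\pi$ and $2\pi$, and the bisector adds $\pi/3$. Table 1 displays the calculation, each $V(i,k)$ being written as its list of exponents.

| $c_k$ | $0$ | $\pi/3$ | $2\pi/3$ | $\pi$ | $5\pi/3$ | $2\pi$ |
|---|---|---|---|---|---|---|
| $d_1(c_k)$ | $1$ | $\sqrt3$ | $2$ | $\sqrt3$ | $0$ | $1$ |
| $d_2(c_k)$ | $1$ | $\sqrt3$ | $\sqrt7$ | $3$ | $\sqrt3$ | $1$ |
| $V(1,k)$ | $(1)$ | $(1)$ | $(1)$ | $(1)$ | $(0)$ | $(0)$ |
| $V(2,k)$ | $(1,1)$ | $(1,1)$ | $(1,1)$ | $(1,1)$ | $(1,1)$ | $(1,0)$ |

Table 1: The recurrence for two points and a circle

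Retracing gives the optimal vector $\underline{t}=(5\pi/3,\,2\pi)$, whose sorted distances are $(1,0)$.

Here $h^*=1$, and the hypotheses of Lemma 5 hold for all $0\le h_2<1\le h_1$, because $\alpha_1(h_2)>0=\alpha_2(h_1)$. The rule of that lemma sets $t_1=0$, however narrow the bracket on $h^*$ may be, and then the best available list is $(1,1)$. This is an instance of the degeneracy that Powell mentions. The recurrence needs no special provision for it, because it compares whole lists.
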